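\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dsb}[1]{[\![#1]\!]}
\newcommand{\up}{\overline{\mu}}
\newcommand{\lo}{\underline{\mu}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}_{\tau,\eta}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Regret Bounds for Sliding-Window Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Thompson sampling with a sliding window of $\tau$ rounds in arbitrary \emph{non-stationary multi-armed bandits}. Fiandri, Metelli and Trov\`o bound the expected number of pulls of a suboptimal arm by $O(|\cF_\tau|+T\ln(\tau)/(\tau\Delta_\tau^2))$, where $\cF_\tau$ is a set of unlearnable rounds and $\Delta_\tau$ is the smallest gap outside it. We prove a sharp form of this bound for Beta and Gaussian posteriors. Asymptotically, an unlearnable round costs at most one pull, and a window costs at most the Lai--Robbins amount, a logarithm divided by a Kullback--Leibler divergence. The logarithm is $\ln(\tau\Delta^2)$ for a gap $\Delta$. Matching lower bounds for the two algorithms show that neither leading constant can be reduced. Our theorem also uses a smaller unlearnable set, which tolerates ties among the best arms, and needs no inflation of the Gaussian posterior. As a consequence, both algorithms have regret $O((VK\ln K)^{1/3}T^{2/3}+\sqrt{KT\ln K})$ under a known variation budget $V$. For fixed $K$ this is the minimax rate, which sliding-window UCB is known to miss by a factor growing with $T$.
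\end{abstract}

\section{Introduction}
In a \emph{non-stationary multi-armed bandit} (NS-MAB), a learner pulls one of $K$ arms in each of $T$ rounds while the expected rewards change. A simple way to follow the changes is to run \emph{Thompson sampling} (TS) \cite{thompson} on the last $\tau$ observations \cite{trovo}. The most general guarantee we know for this method is due to Fiandri, Metelli and Trov\`o \cite{fmt}. They call a round learnable if, over the preceding window, the lowest mean of the optimal arm exceeds the highest mean of every other arm. Let $\cF_\tau$ be the set of the remaining rounds and $\Delta_\tau$ the smallest margin in a learnable round. For Bernoulli rewards, their main theorem bounds the number $N_{i,T}$ of suboptimal pulls of arm $i$ by
\begin{equation}\label{eq:old}
\E[N_{i,T}]\le O\left(|\cF_\tau|+\frac{T\ln\tau}{\tau\Delta_\tau^2}\right).
\end{equation}
They give a similar bound for subgaussian rewards, provided that the posterior variance is inflated at least fourfold.

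This leaves two questions. First, stationary TS attains the exact constant of Lai and Robbins \cite{lr}, and \eqref{eq:old} does not tell whether the window preserves this property. Second, \eqref{eq:old} is vacuous when the two best arms are close, so it gives no worst-case regret rate. Both questions run into the same obstacle. The rewards in a window have been selected by the algorithm, which tends to abandon an arm after bad luck. Given the past pulls, they do not have their nominal distribution. The proof of \eqref{eq:old} treats them as if they did (Appendix~\ref{apx:cond}), so we do not rely on it.

\medskip
\noindent\textbf{Original Contributions.} We answer both questions for the unmodified algorithms, with an analysis that accounts for this selection effect. After reviewing the literature (Section~\ref{sec:rel}), the setting (Section~\ref{sec:def}) and the algorithms (Section~\ref{sec:alg}), we proceed as follows.
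\begin{itemize}
\item In the first part of Section~\ref{sec:gen}, we shrink the unlearnable set and prove finite-time bounds for arbitrary NS-MABs. They have explicit leading constants and depend on divergences that are specific to the arm and local in time (Theorems~\ref{thm:beta} and~\ref{thm:gauss}).
\item In the second part of Section~\ref{sec:gen}, we show that both leading constants are attained. In a stationary environment this determines the number of pulls up to a factor $1+o(1)$, even for vanishing gaps in the Bernoulli case (Theorem~\ref{thm:tight}).
\item In Section~\ref{sec:abrupt}, we specialize the bounds to abruptly changing environments.
\item In Section~\ref{sec:smooth}, we derive a gap-free regret bound for smoothly changing environments and, more generally, for environments of bounded variation (Theorem~\ref{thm:var}).
\end{itemize}
Appendices~\ref{apx:lem} and~\ref{apx:proofs} contain the proofs. The standard facts they use are collected in Appendix~\ref{apx:aux}.

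\section{Related Works}\label{sec:rel}
\subsection{Thompson Sampling}
For stationary Bernoulli bandits, the asymptotic optimality of TS was proved by Kaufmann, Korda and Munos \cite{kkm} and by Agrawal and Goyal \cite{ag}. Jin et al.\ \cite{jin} combine it with worst-case regret $O(\sqrt{KT\ln K})$. We borrow from \cite{ag} the use of two thresholds between the means, and the comparison between low samples and pulls of a good arm. The plan of first showing that a good arm has many observations comes from \cite{kkm}. These analyses index the rewards of an arm by its number of pulls, which no longer identifies the posterior once observations expire.

\subsection{Non-Stationary Bandits}
Garivier and Moulines \cite{gm} introduced \texttt{SW-UCB} for piecewise-constant environments. Combes and Prouti\`ere \cite{cp} analyzed \texttt{SW-KL-UCB} under Lipschitz drift. Their proof has a main term of about $(1+\epsilon)\ln(\tau)/\mathrm{KL}$ pulls per window, but also a remainder of roughly $T\tau^{-c\epsilon^2}$, which dominates for small $\epsilon$. Baudry, Russac and Capp\'e \cite{brc} obtain $2\tau$ pulls per phase plus $O(\ln\tau)$ per window for a subsampling algorithm with forced exploration. They too must show that the optimal arm is well represented in the window. Sliding-window TS was proposed in \cite{trovo}, and an error in that analysis was pointed out in \cite{fmt}. Qi, Guo and Zhu \cite{qi} treat Gaussian posteriors in piecewise-constant environments. We know of no earlier result that gives the exact leading constant for sliding-window TS.

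Under a variation budget $V\in[1/K,T/K]$, Besbes, Gur and Zeevi \cite{bgz} proved the lower bound $\Omega((KV)^{1/3}T^{2/3})$ and matched it up to $(\ln K)^{1/3}$ with \texttt{Rexp3}. Up to powers of $\ln T$, the rate is attained by \texttt{SW-UCB} \cite{csz}, and also without knowing $V$ \cite{wl}. Kim and Tewari \cite{kt} give variation-budget bounds for discounted randomized algorithms with Gaussian perturbations in linear bandits. Mendelson and Tadmor \cite{mt} showed that a factor $(\ln T)^{1/3}$ is unavoidable for \texttt{SW-UCB}. We show that sliding-window TS does not pay this factor.

\section{Problem Definition}\label{sec:def}
Write $\dsb{a,b}=\{a,\dots,b\}$ and $\dsb{b}=\dsb{1,b}$. There are $K\ge2$ arms. The rewards $X_{j,t}$, for $j\in\dsb K$ and $t\in\dsb T$, are independent and have arbitrary deterministic means $\mu_{j,t}$. In round $t$ the learner pulls $I_t$ and observes $X_{I_t,t}$. We consider two reward models.

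\begin{ass}[Bernoulli rewards]\label{ass:b}
Each $X_{j,t}$ takes values in $\{0,1\}$.
\end{ass}
\begin{ass}[Subgaussian rewards]\label{ass:g}
Each $X_{j,t}$ satisfies $\E[e^{x(X_{j,t}-\mu_{j,t})}]\le e^{\lambda^2x^2/2}$ for all $x\in\mathbb R$.
\end{ass}

Fix an optimal arm $i^*(t)$ in every round and let $\mu^*_t$ be its mean. The regret and the number of suboptimal pulls of arm $i$ are
\[
R_T=\E\Big[\sum_{t=1}^T(\mu_t^*-\mu_{I_t,t})\Big],\qquad N_{i,T}=\sum_{t=1}^T\ind\{I_t=i\ne i^*(t)\}.
\]
The letter $C$ denotes a universal constant that may change from line to line. The constants $C_0,C_1\ge1$ are universal and fixed.

\section{Algorithms}\label{sec:alg}
Let $\tau\in\dsb T$. The window of round $t$ is $W_t=\dsb{t-\tau,t-1}$. By convention, no arm is pulled in rounds $s\le0$, and $\mu_{j,s}=\mu_{j,1}$ there. Let $N_{j,t,\tau}$, $S_{j,t,\tau}$ and $\hat\mu_{j,t}$ be the number, the sum and the average of the rewards observed from arm $j$ during $W_t$. Given the history $\cH_{t-1}$ of the first $t-1$ rounds, both algorithms draw independent samples $\theta_{j,t}$. They pull an arm attaining $\theta_t^*=\max_j\theta_{j,t}$, breaking ties by smallest index.
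\begin{itemize}
\item \texttt{Beta-SWTS} draws $\theta_{j,t}\sim\mathrm{Beta}(1+S_{j,t,\tau},\,1+N_{j,t,\tau}-S_{j,t,\tau})$. We analyze it under Assumption~\ref{ass:b}.
\item \texttt{$\gamma$-SWGTS} draws $\theta_{j,t}\sim\mathcal N(\hat\mu_{j,t},1/(\gamma N_{j,t,\tau}))$ and sets $\theta_{j,t}=+\infty$ if $N_{j,t,\tau}=0$. For $\tau\ge K$, this convention reproduces the initial and forced pulls in \cite{fmt}. We analyze it under Assumption~\ref{ass:g} with $0<\gamma\le1/\lambda^2$.
\end{itemize}

\emph{Units.} For \texttt{$\gamma$-SWGTS} we multiply all rewards by $\sqrt\gamma/2$. This leaves the pulls unchanged and reduces to the case $\gamma=4$, $\lambda^2\le1/4$. Means, gaps and regret are expressed in these units from now on.

In the Beta case, let $\Theta=[0,1]$ and $d(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. In the Gaussian case, let $\Theta=\mathbb R$ and $d(x,y)=2(x-y)^2$, which is $\gamma(x-y)^2/2$ in the original units. In both cases $d(x,y)\ge2(x-y)^2$ and the rewards are $1/4$-subgaussian.

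\section{Regret Analysis for the General Non-Stationary Environment}\label{sec:gen}
Let $\lo_{j,t}$ and $\up_{j,t}$ be the minimum and the maximum of $\mu_{j,s}$ over $s\in W_t$.

\begin{definition}[Leader and window gap]
Let $m_t=\max_j\lo_{j,t}$. An arm attaining this maximum is a \emph{leader} at $t$. The \emph{window gap} of arm $j$ is $\Delta_{j,t,\tau}=m_t-\up_{j,t}$.
\end{definition}

In this notation, the set $\cF_\tau$ of \cite{fmt} is any set containing all rounds in which some $j\neq i^*(t)$ has $\up_{j,t}\ge\lo_{i^*(t),t}$. Their gap is $\Delta_\tau=\min\{\Delta_{j,t,\tau}:t\notin\cF_\tau,\ j\ne i^*(t)\}$. We only give up on a round when several arms compete for the lead \emph{and} one of them moves appreciably.

\begin{definition}[$\eta$-unlearnable set]\label{def:U}
Let $\eta\in(0,1]$. The \emph{contenders} at $t$ are the arms in $\cC_t=\{j:\Delta_{j,t,\tau}<4\eta\}$. Round $t$ is \emph{$\eta$-learnable} if $|\cC_t|=1$, or if $\up_{j,t}-\lo_{j,t}\le\eta$ for all $j\in\cC_t$. The other rounds of $\dsb T$ form the set $\cU$.
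\end{definition}

\begin{definition}[Admissible set and local divergence]\label{def:adm}
A set $\cF\subseteq\dsb T$ is \emph{$(i,\eta)$-admissible} if $\cF\supseteq\cU$ and $\Delta_{i,t,\tau}\ge8\eta$ for all $t$ in
\[
\cP=\{t\in\dsb T\setminus\cF:\ i\ne i^*(t)\}.
\]
Divide $\dsb T$ into consecutive \emph{blocks} of $\tau$ rounds, the last possibly shorter. For a block $\cB$, let
\[
d_{i,\cB}=\min_{t\in\cB\cap\cP}d(\up_{i,t}+\eta,\ m_t-6\eta),\qquad\min\emptyset=\infty .
\]
\end{definition}

If $\eta\le\Delta_\tau/8$, then $i^*(t)$ is the only contender outside $\cF_\tau$, so $\cF_\tau$ is admissible for every arm. Admissible sets can be far smaller. In a stationary problem with two optimal arms we have $\cF_\tau=\dsb T$, whereas the empty set is admissible for every arm with gap at least $8\eta$. The parameter $\eta$ is not an input of the algorithms. Throughout the paper we write
\[
L=\ln(e+\tau\eta^2),\qquad
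\kappa=\begin{cases}1&\text{if }\tau\eta^2\ge C_0K\ln K,\\ \sqrt{K\ln K}&\text{otherwise.}\end{cases}
\]

\begin{theorem}[General bound for \texttt{Beta-SWTS}]\label{thm:beta}
Under Assumption~\ref{ass:b}, for every arm $i$, all $\epsilon,\eta\in(0,1]$ and every $(i,\eta)$-admissible set $\cF$, the following holds with $\Gamma=1$:
\begin{equation}\label{eq:main}
\E[N_{i,T}]\le(1+\epsilon)\Bigg(\underbrace{|\cF|}_{\rm(A)}+\underbrace{\sum_{\cB}\frac{L}{d_{i,\cB}}}_{\rm(B)}\Bigg)+\underbrace{\frac{C}{\eta^2}\left(\frac{\kappa\Gamma T}{\epsilon\tau}+\min\Big\{L,\ln\frac e\eta\Big\}\right)}_{\rm(C)}.
\end{equation}
\end{theorem}

\begin{theorem}[General bound for \texttt{$\gamma$-SWGTS}]\label{thm:gauss}
Under Assumption~\ref{ass:g} with $\gamma\le1/\lambda^2$, the same statement holds with $\Gamma=\min\{L,\eta^{-2}\}$.
\end{theorem}

Term (A) charges one pull to each excluded round. Term (B) charges each block the Lai--Robbins cost of a stationary problem of length $\tau$. For fixed $\eta$ and $\epsilon$, term (C) is a constant per block. Theorem~\ref{thm:gauss} covers the exact Gaussian posterior $\gamma=1/\lambda^2$, whereas \cite{fmt} requires $\gamma\le\min\{1/(4\lambda^2),1\}$. Taking $\cF=\cF_\tau$ gives a direct comparison with \eqref{eq:old}.

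\begin{corollary}\label{cor:compare}
Both algorithms satisfy the following.
\begin{enumerate}
\item[(i)] With $\kappa$ evaluated at $\eta=\min\{\Delta_\tau/8,1\}$,
\[
\E[N_{i,T}]\le2|\cF_\tau|+C\kappa\,\frac T\tau\left(\frac{\ln(e+\tau\Delta_\tau^2)}{\Delta_\tau^2}+1\right).
\]
\item[(ii)] Let $K$ be fixed, $\tau\to\infty$ and $T/\tau\to\infty$. Suppose that the means stay in a compact subset of the interior of $\Theta$ and that $\Delta_\tau$ is bounded away from zero. With $d_{i,\tau}=\min\{d(\up_{i,t},m_t):t\notin\cF_\tau,\ i\ne i^*(t)\}$,
\[
\E[N_{i,T}]\le(1+o(1))\left(|\cF_\tau|+\frac{T\ln\tau}{\tau\,d_{i,\tau}}\right).
\]
\end{enumerate}
\end{corollary}

The factor $\kappa$ is the one respect in which (i) can be weaker than \eqref{eq:old}, if the constant there is read as independent of $K$. For Bernoulli rewards, $\kappa>1$ only when $\tau\Delta_\tau^2=O(K\ln K)$. In that regime \eqref{eq:old} is at least of order $T/K$, the number of pulls made by uniformly random play.

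The next theorem shows that the constants in front of (B) and (A) are exact.

\begin{theorem}[Tightness]\label{thm:tight}
Let $K$ be fixed.
\begin{enumerate}
\item[(i)] Consider stationary problems with $\Delta=\mu^*-\mu_i>0$, $\tau\Delta^2\to\infty$ and $T/\tau\to\infty$. For \texttt{Beta-SWTS}, the means may vary along the sequence, with $\mu_i$ and $\mu^*$ in a compact subset of $(0,1)$. For \texttt{$\gamma$-SWGTS}, let the means be fixed and the rewards Gaussian with variance $1/\gamma$. Then
\[
\E[N_{i,T}]=(1+o(1))\,\frac T\tau\cdot\frac{\ln(\tau\Delta^2)}{d(\mu_i,\mu^*)}.
\]
\item[(ii)] For every $\beta\in(0,1)$ there is a two-armed problem with $T=2\tau$, one breakpoint, and mean values independent of $\tau$, in which one can take $|\cF_\tau|=\tau$ and both algorithms have $\E[N_{1,T}]\ge(1-\beta-o(1))|\cF_\tau|$ as $\tau\to\infty$.
\end{enumerate}
\end{theorem}

The main work in proving \eqref{eq:main} is to count the rounds in which all samples are too low. Read forward from its first round, which is deterministic, a window carries likelihood-ratio supermartingales. We combine them with log-concavity to show that low samples rarely fill a constant fraction of a window (Lemma~\ref{lem:low}). Clearly inferior arms rarely fill it either. Hence some contender has many observations, and its sample is unlikely to be low (Lemma~\ref{lem:round}). It does not matter which contender this is, and this is why ties do no harm. Finally, a queueing argument shows that overestimation of arm $i$ causes only a small fraction of its own pulls (Lemma~\ref{lem:queue}). This avoids the polynomial remainder of \cite{cp}.

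\section{Regret Analysis for Abruptly Changing Environments}\label{sec:abrupt}
A \emph{breakpoint} is a round $t\ge2$ with $\mu_{j,t}\ne\mu_{j,t-1}$ for some $j$. Suppose there are $\Upsilon_T\ge1$ of them, and define
\[
\Delta_i=\min_{t:\,i\ne i^*(t)}(\mu_t^*-\mu_{i,t}),\qquad D_i=\frac1T\sum_{t:\,i\ne i^*(t)}\frac1{d(\mu_{i,t},\mu_t^*)}.
\]

\begin{theorem}[Abruptly changing environments]\label{thm:abrupt}
Let $K$ be fixed and $\tau\to\infty$. Suppose that the means stay in a compact subset of the interior of $\Theta$ and that $\Delta_i$ is bounded away from zero. Then both algorithms satisfy
\[
\E[N_{i,T}]\le(1+o(1))\,\Upsilon_T\tau+(D_i+o(1))\,\frac{T\ln\tau}{\tau}.
\]
\end{theorem}

The corresponding bound in \cite{fmt} depends on the smallest gap over all arms and phases. Here the leading term is a time average for arm $i$ alone, and the gaps of the other arms play no role. If $D_i$ is bounded away from zero and $T/\Upsilon_T\to\infty$, the window $\tau\sim\sqrt{D_iT\ln(T/\Upsilon_T)/(2\Upsilon_T)}$ gives
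\[
\E[N_{i,T}]\le(1+o(1))\sqrt{2D_i\Upsilon_TT\ln(T/\Upsilon_T)}.
\]

\section{Regret Analysis for Smoothly Changing Environments}\label{sec:smooth}
For Lipschitz means, the results of \cite{trovo,fmt} need a bound on the number of rounds in which two arms are close. Definition~\ref{def:U} lets us drop this assumption. We only use the total variation $V_T=\sum_{t=2}^T\max_j|\mu_{j,t}-\mu_{j,t-1}|$.

\begin{theorem}[Gap-free regret]\label{thm:var}
Suppose that all means lie in $[0,1]$. For every $\tau\in\dsb T$, both algorithms satisfy
\[
R_T\le18\,\tau V_T+CT\sqrt{\frac{K\ln K}{\tau}}.
\]
If $V_T\le V$ with $V\in(0,T]$, the window $\tau=\min\{T,\lceil(K\ln K)^{1/3}(T/V)^{2/3}\rceil\}$ gives
\[
R_T\le C\left((VK\ln K)^{1/3}T^{2/3}+\sqrt{KT\ln K}\right).
\]
\end{theorem}

If the means move by at most $\sigma\le1$ per round, then $V=\sigma T$ gives $R_T\le C((\sigma K\ln K)^{1/3}T+\sqrt{KT\ln K})$, however long the arms stay close.

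Theorem~\ref{thm:var} matches the lower bound of \cite{bgz} up to $(\ln K)^{1/3}$. It also separates TS from UCB. On problems with rewards in $[0,1]$ and at most one breakpoint, standard \texttt{SW-UCB} has worst-case regret at least $\frac1{20}\min\{T,(K\ln T)^{1/3}T^{2/3}\}$ for every window $\tau\in\dsb{K,T}$ \cite{mt}. These problems have $V_T\le1$ and $\lambda^2\le1/4$. Therefore \texttt{$\gamma$-SWGTS} with $\gamma=4$ has regret $O((K\ln K)^{1/3}T^{2/3})$ on all of them.

\section{Conclusions}
We have identified the leading constants in both terms of the general bound for sliding-window TS, extended the bound to environments with ties, and deduced the minimax rate in $V$ and $T$ under a variation budget. Our lower bounds concern these two algorithms and not all policies. We do not know whether the factor $\kappa$ for short windows, or the factor $\Gamma$ in the Gaussian remainder, is needed. Tuning the window without knowledge of $V$ or $\Upsilon_T$ is not addressed here.

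\appendices
\section{Additional Lemmas}\label{apx:lem}
We treat both algorithms together, with $\Gamma$ as in Theorems~\ref{thm:beta} and~\ref{thm:gauss}. Note that $1\le\Gamma\le L$. Let $f_u(x)=u^x(1-u)^{1-x}$ in the Beta case and $f_u(x)=e^{-2(x-u)^2}$ in the Gaussian case, and put
\[
\Lambda_{j,t}(u)=\prod_{s\in W_t:\,I_s=j}f_u(X_{j,s}),\qquad u\in\Theta.
\]
This function is log-concave. Unless $\theta_{j,t}=+\infty$, the conditional density of $\theta_{j,t}$ is proportional to it.

Fix $\eta\in(0,1]$ and let $n_\eta=\lceil4L/\eta^2\rceil$. Round $s$ is an \emph{overshoot} if $\theta_s^*>\up_{I_s,s}+\eta$.

\begin{lemma}[Overshoots]\label{lem:over}
The number $Y$ of overshoots in a fixed interval of at most $\tau$ rounds satisfies $\E[(Y-Kn_\eta)_+]\le2K\tau e^{-2L}$ and $\E[Y]\le7KL/\eta^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:count}, at most $Kn_\eta$ rounds of the interval have $N_{I_s,s,\tau}<n_\eta$. By \eqref{eq:conc2}, each event $\{N_{j,s,\tau}\ge n_\eta,\ \theta_{j,s}>\up_{j,s}+\eta\}$ has probability at most $2e^{-2L}$. This gives the first bound. The second follows from $n_\eta\le5L/\eta^2$ and $\tau e^{-L}\le\eta^{-2}$.
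\end{proof}

The next lemma is the core of the analysis. It assumes nothing about the arms other than $a$.

\begin{lemma}[Low samples within one window]\label{lem:low}
Fix an arm $a$, a set $J$ contained in an interval of $\tau$ rounds, and numbers $y_s\le\lo_{a,s}-\eta$ for $s\in J$. Let $Q=\sum_{s\in J}\ind\{\theta_s^*\le y_s\}$.
\begin{enumerate}
\item[(a)] For every $H\ge e$, $\ \E[(Q-C_1\Gamma H/\eta^2)_+]\le C_1|J|/H$.
\item[(b)] If $J\subseteq\dsb\tau$ and $y_s=y$ does not depend on $s$, then $\E[Q]\le C\min\{L,\ln(e/\eta)\}/\eta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the Beta case, rounds with $y_s\le0$ almost surely contribute nothing, and we discard them. Let $p_s=\Prob(\theta_{a,s}>y_s\mid\cH_{s-1})$.

\emph{Step 1: scales.} Fix $H\ge e$ and let $\ell=\ln H$. For $k\ge0$ define
\[
r_k=2^k\eta,\quad z_k=2^{-k}\ell,\quad w_k=\max\{z_k,1/z_k\}^{1/2},\quad q_k=1+\ln w_k,\quad\ell_k=\ln(Hw_k),\quad n_k=\frac{2\ell_k}{r_k^2}.
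\]
Thus $n_k$ observations locate a mean to within $r_k$, and the weights $w_k$ share the failure probability among the scales. We have $1\le\ell_k\le\ell q_k$ and $\ell_{k-1}\le2\ell_k$. Since $(z_k)$ is geometric with ratio $1/2$, uniformly in $\ell$,
\begin{equation}\label{eq:sums}
\sum_k\frac1{w_k}\le C,\qquad\sum_kz_k^c\,w_kq_k^3e^{-z_k/4}\le C\quad\text{for }c\in[3/4,3].
\end{equation}
Let $\bar k$ be the first $k\ge1$ with $r_k\ge1$ in the Beta case, and the first $k\ge1$ with $n_k\le1$ in the Gaussian case. If $N_{a,s,\tau}<n_0$, the \emph{scale} of round $s$ is the least $k\in\dsb{\bar k}$ with $N_{a,s,\tau}\ge n_k$, or $\bar k$ if there is none. A round of scale $k$ has $N_{a,s,\tau}<n_{k-1}$.

\emph{Step 2: a lower bound on $p_s$.} Fix $s\in J$ and abbreviate $\Lambda=\Lambda_{a,s}$, $y=y_s$ and $v=y+\eta/2$. Following the method of mixtures \cite{robbins}, let
\[
M_{k,s}=\frac1{r_k}\int_{U_k}\frac{\Lambda(u)}{\Lambda(v)}\,du,\qquad U_k=[v-r_k,y]\cap\Theta.
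\]
Reveal the rounds of $W_s$ in order. By Lemma~\ref{lem:lr}, $M_{k,s}$ is the final value of a nonnegative supermartingale with initial value at most one. Let $E_s$ be the union, over $k\in\dsb{\bar k}$, of the events
\[
\{M_{k,s}>Hw_k\}\qquad\text{and}\qquad\{N_{a,s,\tau}\ge n_k,\ \hat\mu_{a,s}\le\lo_{a,s}-r_k/2\}.
\]
Each has probability at most $1/(Hw_k)$, by Markov's inequality and \eqref{eq:conc1}. Hence $\Prob(E_s)\le C/H$.

We claim that if $s$ has scale $k$ and $E_s$ does not occur, then
\begin{equation}\label{eq:p}
1/p_s\le x_k:=2^{k+5}w_kHe^{-z_k/4}.
\end{equation}
Put $\alpha=1-2^{-k-2}$, so that $He^{-z_k/4}=H^\alpha\ge1$. In the Gaussian case with $N_{a,s,\tau}=0$ we have $p_s=1$, and the claim holds. In all other cases,
\begin{equation}\label{eq:half}
\Prob(\theta_{a,s}>v-r_k\mid\cH_{s-1})\ge1/2.
\end{equation}
Indeed, if $N_{a,s,\tau}\ge n_k$, then $\hat\mu_{a,s}>v-r_k/2$, and Lemma~\ref{lem:post} bounds the complementary probability by $e^{-\ell_k}\le1/e$. Otherwise we are in the Beta case with $k=\bar k$, and $v-r_k<0$.

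Take $u\in U_k$ and $b\in[y,y+\eta/4]$. Then $0\le(b-u)/(v-u)\le1-\eta/(4r_k)=\alpha$, and log-concavity gives
\[
\frac{\Lambda(u)}{\Lambda(b)}\le\left(\frac{\Lambda(u)}{\Lambda(v)}\right)^{\frac{b-u}{v-u}}\le\left(1+\frac{\Lambda(u)}{\Lambda(v)}\right)^{\alpha}.
\]
Multiply by $\Lambda(b)$, average over $b$, and integrate over $u$. The measure $du/r_k$ on $U_k$ has mass at most one, so H\"older's inequality yields
\[
\Prob(\theta_{a,s}\in U_k\mid\cH_{s-1})\le p_s\,\frac{4r_k}{\eta}\,(1+M_{k,s})^\alpha.
\]
With \eqref{eq:half}, we get $1/2\le p_s(1+2^{k+2}(2Hw_k)^\alpha)\le p_s2^{k+4}w_kH^\alpha$. This proves \eqref{eq:p}.

\emph{Step 3: counting at one scale.} Fix $k\in\dsb{\bar k}$. Call $s\in J$ a \emph{trial} if
\[
N_{a,s,\tau}<n_{k-1},\qquad p_s\ge1/x_k,\qquad\max_{j\ne a}\theta_{j,s}\le y_s.
\]
A trial \emph{succeeds} if $\theta_{a,s}>y_s$. Let $S_k$ and $Q_k$ be the numbers of successful and failed trials. A success is a pull of $a$, so $S_k\le n_{k-1}+1$ by Lemma~\ref{lem:count}. Given $\cH_{s-1}$ and the samples of the other arms, a trial succeeds with probability $p_s$. Moreover,
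\[
(1-p_s)e^{1/(2x_k)}+\frac{p_s}2\le\frac{1-p_s}{1-p_s/2}+\frac{p_s}2\le1.
\]
Successive conditioning gives $\E[e^{Q_k/(2x_k)}2^{-S_k}]\le1$. By Markov's inequality,
\begin{equation}\label{eq:Qk}
\Prob\big(Q_k>2x_k(n_{k-1}+1+\ell_k)\big)\le e^{-\ell_k}=1/(Hw_k).
\end{equation}

\emph{Step 4: summing over scales.} Let $G$ count the rounds $s\in J$ in which $\theta_s^*\le y_s$, $N_{a,s,\tau}<n_0$, and $E_s$ does not occur. By \eqref{eq:p}, each is a failed trial at its own scale, so $G\le\sum_kQ_k$. Also $n_{k-1}+1+\ell_k\le16\ell q_k(1+r_k^2)/r_k^2$. Thus \eqref{eq:Qk} and \eqref{eq:sums} give
\begin{equation}\label{eq:G}
\Prob\left(G>\frac{2^{10}\Sigma H}{\eta^2}\right)\le\frac CH,\qquad\text{where }\ \Sigma=\sum_{k=1}^{\bar k}(1+r_k^2)\,z_kw_kq_ke^{-z_k/4}.
\end{equation}
In the Beta case $r_k\le2$ for $k\le\bar k$, so $\Sigma\le C$.

In the Gaussian case $r_k^2\le16\ell q_k$ for $k\in\dsb{\bar k}$. This is clear for $k=1$, and follows from $n_{k-1}>1$ for $k\ge2$. Hence $\Sigma\le C\ell$. Substituting $\ell=r_kz_k/\eta$ in the same inequality gives $r_k\le16z_kq_k/\eta$, so also $\Sigma\le C/\eta^2$. Finally, if $H\le e/\eta$, then $\ell^5\eta\le\ell^5e^{1-\ell}\le C$, and
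\[
r_k^2=(r_k^2)^{7/8}(\ell\eta/z_k)^{1/4}\le Cq_kz_k^{-1/4}.
\]
By \eqref{eq:sums}, we conclude for both algorithms that
\begin{equation}\label{eq:Sigma}
\Sigma\le C\Gamma\ \text{ if }H\le e^L,\qquad\qquad\Sigma\le C\ \text{ if }H\le e/\eta.
\end{equation}

\emph{Step 5: proof of (a).} If $H>e^L$, then $H/\eta^2>\tau\ge Q$ and there is nothing to prove. Otherwise, write
\[
Q\le G+\sum_{s\in J}\Big(\ind\{E_s\}+\ind\{N_{a,s,\tau}\ge n_0,\ \theta_{a,s}\le\lo_{a,s}-\eta\}\Big).
\]
Each summand has expectation at most $C/H$, by Step 2 and \eqref{eq:conc2}. Since $G\le|J|$, part (a) follows from \eqref{eq:G} and \eqref{eq:Sigma}.

\emph{Step 6: proof of (b).} Let $t_1=\max J$. No observation expires up to round $t_1$, and $\mu_{a,s}\ge y+\eta$ for all $s<t_1$. Let $Q^{(n)}$ count the rounds in $Q$ with $N_{a,s,\tau}=n$. Let $\zeta$ be the first round with $N_{a,\zeta,\tau}=n$. As in \cite{ag}, independence of the samples gives
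\[
\Prob(\theta_s^*\le y\mid\cH_{s-1})\le\frac{1-p_s}{p_s}\,\Prob(I_s=a\mid\cH_{s-1}),
\]
where we now define $p_s$ with the threshold $y$ for all $s\le t_1$. While arm $a$ has $n$ observations, $p_s$ is constant and $a$ is pulled at most once. Therefore $\E[Q^{(n)}]\le\E[\frac{1-p_\zeta}{p_\zeta}\ind\{\zeta\le t_1\}]$. For $n=0$ this is at most $1/\eta$.

For $n\ge1$, take $u\le y$ in $\Theta$ and $b\in[y+\eta/3,y+2\eta/3]$. By Lemma~\ref{lem:lr}, the process $e^{4N_{a,s,\tau}(b-u)\eta/3}\Lambda_{a,s}(u)/\Lambda_{a,s}(b)$, for $s\le t_1$, is a supermartingale for $(\cH_{s-1})$ starting at one. The Cauchy--Schwarz inequality gives
\[
\frac{1-p_\zeta}{p_\zeta}\le\frac9{\eta^2}\int_{y+\eta/3}^{y+2\eta/3}\int_{u\le y}\frac{\Lambda_{a,\zeta}(u)}{\Lambda_{a,\zeta}(b)}\,du\,db.
\]
By optional stopping,
\[
\E[Q^{(n)}]\le\frac3\eta\int_0^\infty e^{-4n(x+\eta/3)\eta/3}\,dx=\frac{9}{4n\eta^2}\,e^{-4n\eta^2/9}.
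\]
Summing over $n$ gives $\E[Q]\le C\ln(e/\eta)/\eta^2$. This proves (b) when $\ln(e/\eta)\le L$.

Suppose instead that $L<\ln(e/\eta)$, so that $\tau\eta^2\le e/\eta$. The terms with $n\ge2/\eta^2$ sum to at most $C/\eta^2$. It remains to bound $Q'=\sum_{n<2/\eta^2}Q^{(n)}$. The supermartingales of Step 2 are now the same for all $s\in J$, so Ville's inequality gives $\Prob(\bigcup_{s\in J}E_s)\le C/H$. Outside this union $Q'\le G$, because $n_0\ge2/\eta^2$. By \eqref{eq:G} and \eqref{eq:Sigma},
\[
\Prob(Q'>CH/\eta^2)\le C/H\qquad\text{for all }H\in[e,e/\eta].
\]
Since $Q'\le\tau$, integrating this tail gives $\E[Q']\le CL/\eta^2$.
\end{proof}

\begin{lemma}[Overlapping windows]\label{lem:geom}
Let $s\le t$ be $\eta$-learnable rounds with $t-s<\tau$, and let $a$ be a leader at $t$. Then:
(i) $\lo_{j,t}\ge m_t-5\eta$ for all $j\in\cC_t$;
(ii) $\lo_{a,s}\ge m_s-2\eta$;
(iii) $\up_{j,s}\le\lo_{a,s}-2\eta$ for all $j\notin\cC_t$.
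\end{lemma}
\begin{proof}
A leader is always a contender, so a sole contender is the leader. Claim (i) now follows from Definition~\ref{def:U}.

The round $t'=s-1$ lies in $W_s\cap W_t$. Every $j\ne a$ has $\up_{j,t}\le m_t+\eta$, because it either is not a contender at $t$ or varies by at most $\eta$ on $W_t$. Hence $m_s\le\max_j\mu_{j,t'}\le\mu_{a,t'}+\eta$, and so $a\in\cC_s$. If $\cC_s=\{a\}$, then $\lo_{a,s}=m_s$. Otherwise $\lo_{a,s}\ge\mu_{a,t'}-\eta\ge m_s-2\eta$. This proves (ii).

Let $j\notin\cC_t$. If $j\notin\cC_s$, then $\up_{j,s}\le m_s-4\eta$ and (iii) follows from (ii). If $j\in\cC_s$, then both $j$ and $a$ vary by at most $\eta$ on $W_s$, so $\up_{j,s}\le\mu_{j,t'}+\eta\le\mu_{a,t'}-3\eta\le\lo_{a,s}-2\eta$.
\end{proof}

\begin{lemma}[A low sample in a given round]\label{lem:round}
Suppose that $\tau\eta^2\ge C_0K\ln K$. If $t>\tau$ is $\eta$-learnable and $|W_t\cap\cU|\le\tau/4$, then $\Prob(\theta_t^*\le m_t-6\eta)\le C\Gamma/(\tau\eta^2)$.
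\end{lemma}
\begin{proof}
Under the hypothesis, $\tau\eta^2/(KL)$ is bounded below by a quantity that tends to infinity with $C_0$, uniformly in $K\ge2$. We fix $C_0$ so large that
\[
2Kn_\eta+1\le\tau/4,\qquad K\le\tau\eta^2,\qquad H:=\frac{\tau\eta^2}{8C_1\Gamma}\ge e.
\]
Let $A$ be the event that $N_{j,t,\tau}<n_\eta$ for all $j\in\cC_t$. If $A$ fails and $\theta_t^*\le m_t-6\eta$, then by Lemma~\ref{lem:geom}(i) some arm $j$ has $N_{j,t,\tau}\ge n_\eta$ and $\theta_{j,t}\le\lo_{j,t}-\eta$. By \eqref{eq:conc2}, this has probability at most $2Ke^{-2L}$.

To bound $\Prob(A)$, let $a$ be a leader at $t$ and let $J$ be the set of $\eta$-learnable rounds in $\dsb{t-\tau+1,t-1}$. Then $|J|\ge3\tau/4-1$. Define $Q$ as in Lemma~\ref{lem:low} with $y_s=\lo_{a,s}-\eta$, and let $Y$ count the overshoots in $W_t$. By Lemma~\ref{lem:geom}(iii), a round $s\in J$ with $I_s\notin\cC_t$ is an overshoot or has $\theta_s^*\le y_s$. On $A$ we therefore have $|J|\le Kn_\eta+Y+Q$, which implies $(Y-Kn_\eta)_++Q\ge\tau/2$. Lemmas~\ref{lem:over} and~\ref{lem:low}(a) give
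\[
\Prob(A)\le\frac4\tau\E[(Y-Kn_\eta)_+]+\frac8\tau\E[(Q-\tau/8)_+]\le8Ke^{-2L}+\frac{8C_1}H.
\]
The claim follows from $Ke^{-2L}\le1/(\tau\eta^2)$.
\end{proof}

\begin{lemma}[Low samples over the horizon]\label{lem:total}
For every $\delta\in(0,1]$,
\[
\sum_{t\in\dsb{\tau+1,T}\setminus\cU}\Prob(\theta_t^*\le m_t-6\eta)\le\delta|\cU|+\frac{C\kappa\Gamma T}{\delta\tau\eta^2}.
\]
\end{lemma}
\begin{proof}
Let $J$ be a nonempty set of $\eta$-learnable rounds in one block, and let $a$ be a leader at $\max J$. By Lemma~\ref{lem:geom}(ii), $m_s-6\eta\le\lo_{a,s}-\eta$ for all $s\in J$. Lemma~\ref{lem:low}(a) gives, for every $H\ge e$,
\begin{equation}\label{eq:block}
\sum_{s\in J}\Prob(\theta_s^*\le m_s-6\eta)\le\frac{C_1\Gamma H}{\eta^2}+\frac{C_1|J|}H.
\end{equation}
There are at most $T/\tau$ blocks after the first.

If $\tau\eta^2<C_0K\ln K$, take $H=\max\{e,\sqrt{\tau\eta^2}\}$. Then \eqref{eq:block} is at most $2C_1\Gamma H/\eta^2\le C\kappa\Gamma/\eta^2$ in each block, which suffices.

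Otherwise, the rounds covered by Lemma~\ref{lem:round} contribute at most $C\Gamma T/(\tau\eta^2)$. Each remaining round has more than $\tau/4$ elements of $\cU$ in its window. Every element lies in at most $\tau$ windows, so at most $4|\cU|$ rounds remain. Apply \eqref{eq:block} to them, block by block, with $H=4C_1/\delta$.
\end{proof}

The last lemma adapts Kingman's bound on the mean waiting time in a queue \cite{kingman}.

\begin{lemma}[Overestimation]\label{lem:queue}
For every arm $i$ and every $\omega>0$,
\[
\sum_{t:\,i\ne i^*(t),\ \Delta_{i,t,\tau}>0}\Prob\big(I_t=i,\ N_{i,t,\tau}\ge\omega,\ \hat\mu_{i,t}>\up_{i,t}+\eta\big)\le\frac{\E[N_{i,T}]}{\omega\eta^2}.
\]
\end{lemma}
\begin{proof}
Let $\chi_t=\ind\{I_t=i\ne i^*(t)\}$. Define $Z_1=0$ and $Z_{t+1}=(Z_t+\chi_t(X_{i,t}-\mu_{i,t}-\eta/2))_+$. The reward $X_{i,t}$ is independent of $(Z_t,\chi_t)$ and has variance at most $1/4$. Since $\eta\le1$,
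\[
\E[Z_{t+1}^2]-\E[Z_t^2]\le\E[\chi_t(1/2-\eta Z_t)].
\]
Summing over $t$ gives $\sum_t\E[\chi_tZ_t]\le\E[N_{i,T}]/(2\eta)$.

If $\Delta_{i,t,\tau}>0$, then arm $i$ is suboptimal throughout $W_t$, so every pull of $i$ in $W_t$ enters the recursion. On the event in the statement we then have $\chi_t=1$ and
\[
Z_t\ge\sum_{s\in W_t:\,I_s=i}(X_{i,s}-\mu_{i,s}-\eta/2)\ge\omega\eta/2.
\]
Markov's inequality completes the proof.
\end{proof}

\section{Proofs}\label{apx:proofs}
\begin{proof}[Proof of Theorems~\ref{thm:beta} and~\ref{thm:gauss}]
Let $\delta=\epsilon/3$. The rounds in $\cF$ contribute at most $|\cF|$ to $N_{i,T}$, so it remains to count the pulls of $i$ in $\cP$.

For $t\in\cP$ with $t>\tau$, set $x_t=\up_{i,t}+\eta$ and $y_t=m_t-6\eta$. For $t\in\cP\cap\dsb\tau$, set $x_t=\up_{i,t_1}+\eta$ and $y_t=m_{t_1}-6\eta$, where $t_1=\max(\cP\cap\dsb\tau)$. On the first block, $\up_{j,t}$ is nondecreasing and $\lo_{j,t}$ is nonincreasing in $t$. Hence, for every block $\cB$ and every $t\in\cP\cap\cB$,
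\[
\up_{i,t}+\eta\le x_t<y_t,\qquad d(x_t,y_t)\ge d_{i,\cB}.
\]
Let $\omega_\cB=L/d_{i,\cB}+1/(\delta\eta^2)$. A pull of $i$ at $t\in\cP\cap\cB$ is of at least one of four kinds.
\begin{enumerate}
\item $N_{i,t,\tau}<\omega_\cB$. By Lemma~\ref{lem:count}, block $\cB$ has at most $\omega_\cB+1$ such pulls.
\item $N_{i,t,\tau}\ge\omega_\cB$ and $\hat\mu_{i,t}>x_t$. By Lemma~\ref{lem:queue} with $\omega=1/(\delta\eta^2)$, the expected total is at most $\delta\E[N_{i,T}]$.
\item $N_{i,t,\tau}\ge\omega_\cB$, $\hat\mu_{i,t}\le x_t$ and $\theta_{i,t}>y_t$. Here $d(\hat\mu_{i,t},y_t)\ge d_{i,\cB}$, so Lemma~\ref{lem:post} bounds the probability by $e^{-L}$. The expected total is at most $T/(\tau\eta^2)$.
\item $\theta_t^*\le y_t$. In the first block we apply Lemma~\ref{lem:low}(b) with a leader at $t_1$. In the other blocks we apply Lemma~\ref{lem:total}.
\end{enumerate}
There are at most $2T/\tau$ blocks, and $|\cU|\le|\cF|$. Adding the contributions gives
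\[
(1-\delta)\E[N_{i,T}]\le(1+\delta)|\cF|+\sum_\cB\frac L{d_{i,\cB}}+\frac C{\eta^2}\left(\frac{\kappa\Gamma T}{\delta\tau}+\min\Big\{L,\ln\frac e\eta\Big\}\right).
\]
Since $(1+\delta)/(1-\delta)\le1+\epsilon$, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
(i) Take $\cF=\cF_\tau$, $\epsilon=1$ and $\eta=\min\{\Delta_\tau/8,1\}$. Then $d_{i,\cB}\ge2(\Delta_\tau-7\eta)^2\ge\Delta_\tau^2/32$, which bounds (B). To bound (C), use $\Gamma\le L$ if $\eta=\Delta_\tau/8$, and $\Gamma=\ln(e/\eta)=1$ if $\eta=1$.

(ii) We may assume $\cP\neq\emptyset$, so that $d_{i,\tau}$ is bounded above and away from zero. Fix $\epsilon$. By uniform continuity of $d$, there is a fixed $\eta\le\Delta_\tau/8$ with $d_{i,\cB}\ge d_{i,\tau}/(1+\epsilon)$ for all blocks. Then $L\sim\ln\tau$, the number of blocks is $(1+o(1))T/\tau$, and (C) is $O(T/\tau)$. Since $\epsilon$ is arbitrary, the claim follows.
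\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
(i) Fix a small $\beta>0$ and let $\eta=\beta\Delta$. Then $L\sim\ln(\tau\Delta^2)$, $\Gamma$ is bounded, and eventually $\kappa=1$. On compact subsets of the interior of $\Theta$, $d(x,y)$ is of order $(x-y)^2$ and its partial derivatives are $O(|x-y|)$. Moving the arguments of $d(\mu_i,\mu^*)$ by at most $6\eta$ thus changes it by a factor $1+O(\beta)$.

For the upper bound, apply \eqref{eq:main} with $\cF=\emptyset$ and $\epsilon=\beta$. Term (C) is $O((T/\tau+L)/\Delta^2)$, which is negligible compared with (B). Then let $\beta\to0$.

For the lower bound, let $h=\lceil\beta\tau\rceil$. Consider any interval $\dsb{b,b+\tau+h-1}\subseteq\dsb T$, and let $\nu$ be the expected number of pulls of $i$ in it. Let $J$ consist of its last $h$ rounds, and let $A$ be the event that $i$ is pulled fewer than $h/2$ times in $J$. Let $\Prob'$ refer to the environment in which the mean of arm $i$ is changed to $\mu'=\mu^*+2\eta$ from round $b$ on.

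In that environment $\lo_{i,s}=\mu'$ for $s\in J$. A round $s\in J$ with $I_s\ne i$ is an overshoot or has $\theta_s^*\le\mu^*+\eta$. On $A$, one of these two things happens at least $h/4$ times. Apply Lemma~\ref{lem:over}, and Lemma~\ref{lem:low}(a) with $a=i$ and $H=h\eta^2/(8C_1\Gamma)\to\infty$. Markov's inequality gives
\[
\Prob'(A)\le\frac{28KL+64C_1^2\Gamma}{h\eta^2}=e^{-(1-o(1))L}.
\]
If $\nu\le L/d(\mu_i,\mu')$, then $\nu=o(h)$, so $\Prob(A)\ge1-2\nu/h=1-o(1)$. Lemma~\ref{lem:kl} then gives $\nu\,d(\mu_i,\mu')\ge(1-o(1))L$. The same inequality is trivial if $\nu>L/d(\mu_i,\mu')$, and it is uniform in $b$. Sum it over $\lfloor T/(\tau+h)\rfloor$ disjoint intervals and let $\beta\to0$.

(ii) Let $\mu_{2,t}=1/2$ for all $t$. Let $\mu_{1,t}=3/4$ for $t\le\tau$ and $\mu_{1,t}=1/2-\beta/16$ afterwards. We can take $\cF_\tau=\dsb{\tau+1,2\tau}$. By Corollary~\ref{cor:compare}(i) with horizon $\tau$, arm 2 is pulled $O(\ln\tau)$ times in expectation in the first block. So, with probability $1-o(1)$, it is pulled at most $\beta\tau/2$ times there.

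On this event, for $\tau<t\le(2-\beta)\tau$, the window $W_t$ contains at least $\beta\tau/2$ pulls of arm 1 with mean $3/4$, and at most $\tau$ pulls in all. The average mean $\tilde\mu_{1,t}$ defined in Lemma~\ref{lem:conc} is then at least $1/2+\beta/8-\beta/16$. By \eqref{eq:conc2}, $\Prob(\theta_{1,t}\le1/2+\beta/32)=o(1)$ uniformly over these rounds. When $\theta_{1,t}>1/2+\beta/32$, a pull of arm 2 is an overshoot for $\eta=\beta/32$. By Lemma~\ref{lem:over}, the expected number of these is $O(\ln\tau)$. Hence the suboptimal arm 1 is pulled in $(1-\beta-o(1))\tau$ of these rounds in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abrupt}]
Fix $\epsilon$ and a small $\eta\le\Delta_i/8$. Let $\cF$ consist of the $\tau$ rounds starting at each breakpoint, so that $|\cF|\le\Upsilon_T\tau$. For $t\notin\cF$, all means are constant on $\dsb{t-\tau,t}$. Hence $\cF$ is $(i,\eta)$-admissible. All but at most $\Upsilon_T+1$ blocks have full length and constant means, and every block has $d_{i,\cB}\ge2\eta^2$. Therefore
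\[
\sum_\cB\frac1{d_{i,\cB}}\le\frac1\tau\sum_{t:\,i\ne i^*(t)}\frac1{d(\mu_{i,t}+\eta,\mu_t^*-6\eta)}+\frac{\Upsilon_T+1}{2\eta^2}.
\]
By uniform continuity, the first term is at most $(D_i+\epsilon)T/\tau$ for small enough $\eta$. The second, multiplied by $L\sim\ln\tau$, is $o(\Upsilon_T\tau)$. Term (C) is $O(T/\tau)$. Since $\epsilon$ is arbitrary, \eqref{eq:main} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Let $\rho_t=\max_j\max_{s,s'\in\dsb{t-\tau,t}}|\mu_{j,s}-\mu_{j,s'}|$, so that $\sum_t\rho_t\le\tau V_T$. We have
\[
R_T=9\int_0^{1/9}\Phi(\eta)\,d\eta,\qquad\text{where }\ \Phi(\eta)=\sum_{t=1}^T\Prob(\mu_t^*-\mu_{I_t,t}>9\eta).
\]
Let $\eta_0=\sqrt{C_0K\ln K/\tau}$. For $\eta<\eta_0$ we use $\Phi(\eta)\le T$.

Let $\eta\ge\eta_0$, so that $\kappa=1$. A round with $\rho_t\le\eta$ is $\eta$-learnable. If it also has $\mu_t^*-\mu_{I_t,t}>9\eta$, then
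\[
\up_{I_t,t}+\eta<\mu_t^*-7\eta\le m_t-6\eta.
\]
Such a round is therefore an overshoot or has $\theta_t^*\le m_t-6\eta$. Lemma~\ref{lem:over} bounds the number of overshoots. Lemma~\ref{lem:total} with $\delta=1$ bounds the number of rounds of the second kind after the first block. In the first block, let $t_1$ be the last round with $\rho_{t_1}\le\eta$. Then $m_t\le m_{t_1}+\eta$ for $t\le t_1$, so these rounds are covered by Lemma~\ref{lem:low}(b) with a leader at $t_1$ and $y=m_{t_1}-\eta$. Since $\Gamma\le L$, we obtain
\[
\Phi(\eta)\le2\,|\{t:\rho_t>\eta\}|+\frac{CKT\ln(e+\tau\eta^2)}{\tau\eta^2}.
\]
For $\eta\ge\eta_0$ we have $\ln(e+\tau\eta^2)\le C\ln K+2\ln(\eta/\eta_0)$. Integrating,
\[
R_T\le9\eta_0T+18\sum_t\rho_t+\frac{CKT\ln K}{\tau\eta_0}\le18\tau V_T+CT\sqrt{\frac{K\ln K}\tau}.
\]
The second bound follows by substitution, since the number rounded up in the definition of $\tau$ is at least one.
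\end{proof}

\section{A Conditioning Step in the Earlier Analysis}\label{apx:cond}
The proof of \eqref{eq:old} in \cite{fmt} conditions on events determined by the pulls, such as the number of pulls of the optimal arm in the window. It then gives the number of successes the Poisson-binomial law of independent trials. Such conditioning can change the law of the rewards.

For example, run \texttt{Beta-SWTS} with $K=2$ and $\tau\ge2$, and let arm 1 have constant mean $\mu\in(0,1)$. After pulling arm 1 in round 1, the algorithm switches to arm 2 with probability $1/3$ following a success, and $2/3$ following a failure. Hence
\[
\Prob(X_{1,1}=1\mid I_1=1,\ I_2=2)=\frac{\mu}{2-\mu}<\mu.
\]
This affects the argument and does not refute \eqref{eq:old}. Corollary~\ref{cor:compare}(i) establishes that bound for $\tau\ge2$, up to the factor $\kappa$.

\section{Auxiliary Lemmas}\label{apx:aux}
The following facts are standard. We include short proofs of the versions we need. We also use Ville's inequality: a nonnegative supermartingale with initial value at most one ever reaches a level $x$ with probability at most $1/x$.

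\begin{lemma}[Window counting, cf.\ \cite{gm,cp}]\label{lem:count}
For every arm $j$ and real $n>0$, an interval of at most $\tau$ rounds contains at most $\lceil n\rceil$ rounds with $I_t=j$ and $N_{j,t,\tau}<n$.
\end{lemma}
\begin{proof}
At the $k$-th pull of $j$ in the interval, the previous $k-1$ pulls are still in the window.
\end{proof}

\begin{lemma}[Posterior tails, cf.\ \cite{ag}]\label{lem:post}
Suppose $N=N_{j,t,\tau}\ge1$ and $y\in\Theta$. Then $e^{-Nd(\hat\mu_{j,t},y)}$ bounds $\Prob(\theta_{j,t}\ge y\mid\cH_{t-1})$ when $y\ge\hat\mu_{j,t}$, and bounds $\Prob(\theta_{j,t}\le y\mid\cH_{t-1})$ when $y\le\hat\mu_{j,t}$. In particular, each tail at distance $x$ from $\hat\mu_{j,t}$ has conditional probability at most $e^{-2Nx^2}$.
\end{lemma}
\begin{proof}
The Gaussian case is the usual tail bound. In the Beta case, with $S=S_{j,t,\tau}$, the upper tail equals $\Prob(\mathrm{Bin}(N+1,y)\le S)\le\Prob(\mathrm{Bin}(N,y)\le S)$, and Chernoff's bound applies. The lower tail is symmetric.
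\end{proof}

\begin{lemma}[Concentration under adaptive sampling]\label{lem:conc}
Let $\tilde\mu_{j,t}\in[\lo_{j,t},\up_{j,t}]$ be the average of $\mu_{j,s}$ over the pulls of $j$ in $W_t$. For $n,x>0$ and either sign,
\begin{align}
\Prob\big(N_{j,t,\tau}\ge n,\ \pm(\hat\mu_{j,t}-\tilde\mu_{j,t})\ge x\big)&\le e^{-2nx^2},\label{eq:conc1}\\
\Prob\big(N_{j,t,\tau}\ge n,\ \pm(\theta_{j,t}-\tilde\mu_{j,t})\ge x\big)&\le2e^{-nx^2/2}.\label{eq:conc2}
\end{align}
The bound \eqref{eq:conc1} also holds for the union of its events over $t\in\dsb\tau$.
\end{lemma}
\begin{proof}
The running product of $\exp(\ind\{I_s=j\}(\pm4x(X_{j,s}-\mu_{j,s})-2x^2))$ over $s\in W_t$ is a supermartingale. On the event in \eqref{eq:conc1}, its final value is at least $e^{2nx^2}$. It is the same process for all $t\le\tau$, so Ville's inequality gives both claims about \eqref{eq:conc1}. For \eqref{eq:conc2}, apply \eqref{eq:conc1} and Lemma~\ref{lem:post}, each with $x/2$.
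\end{proof}

\begin{lemma}[Likelihood ratios]\label{lem:lr}
Let $X$ be a reward with mean $\mu$. Let $u\le v\le\mu$, with $u\in\Theta$ and $v$ in the interior of $\Theta$. Then $\E[f_u(X)/f_v(X)]\le e^{-4(v-u)(\mu-v)}\le1$.
\end{lemma}
\begin{proof}
In the Beta case the expectation equals $1-(v-u)(\mu-v)/(v(1-v))$, and $v(1-v)\le1/4$. In the Gaussian case the ratio equals $\exp(-4(v-u)(X-v)-2(v-u)^2)$, and $X$ is $1/4$-subgaussian.
\end{proof}

\begin{lemma}[Change of measure, cf.\ \cite{lr,gms}]\label{lem:kl}
Let two environments, with laws $\Prob$ and $\Prob'$, differ only in the reward distribution of arm $i$ from round $b$ on. Suppose that the Kullback--Leibler divergence from the first distribution to the second is $D$ in each such round. If $A\in\cH_t$ and $\nu=\sum_{s=b}^t\Prob(I_s=i)$, then $\nu D\ge\Prob(A)\ln(1/\Prob'(A))-\ln2$.
\end{lemma}
\begin{proof}
By the chain rule, $\nu D$ is the divergence between the two laws on $\cH_t$. By data processing, it is at least the binary divergence between $\Prob(A)$ and $\Prob'(A)$, which is at least the right-hand side.
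\end{proof}

\end{document}
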